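# EXP3 in Potential Games: Almost Sure Convergence at Every Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

EXP3 is the standard algorithm for adversarial bandits. We prove that when all players of a finite potential game run it, their strategies converge almost surely to a set of equilibria, for arbitrary fixed learning and exploration rates. Earlier convergence theorems for this setting require learning rates that tend to zero and generic payoffs. We allow any number of players and any pattern of payoff ties, and ask only that rewards be positive. We also determine the possible limits. They are exactly the product sets on which every player is indifferent and against which every other action is weakly dominated, once exploration is accounted for. The weight outside the limit set is eventually at most $\exp(-t/\mathrm{polylog}\,t)$. For small fixed exploration, this set consists of exact Nash equilibria. With exact expected payoffs in place of bandit estimates, the same update is known to be chaotic in some two-player congestion games.

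## 1 INTRODUCTION

An agent who chooses a route, a channel or a server usually learns only how well that choice performed. A standard algorithm for such feedback is EXP3 (Auer et al., 2002), which in its original form has a fixed learning rate and a fixed exploration rate. When many agents share the resources, they are playing a potential game (Monderer and Shapley, 1996). Héliou et al. (2017) showed that bandit exponential weights converges in generic potential games if the learning rates decrease to zero at a suitable speed. Independent agents have little reason to follow such a schedule, so we ask:

*Do EXP3 players reach equilibrium if they never change their parameters?*

There are reasons to expect that they do not. With a large fixed learning rate, exponential weights can cycle or behave chaotically in a congestion game with two players and two links (Palaiopanos et al., 2017). Bandit estimates add noise that never decays. The expected potential, on which the usual analysis rests, need not increase from one round to the next.

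D'Andrea et al. (2024) describe convergence of stochastic exponential weights at constant learning rates as essentially open. They prove it for strong coordination games, when each player sees the payoffs of all its actions. They leave EXP3 and bandit feedback for future research.

We show that the answer is yes. The scores maintained by EXP3 are unbounded. Over $t$ rounds, a strict preference moves a score difference by order $t$, while the noise moves it by order $\sqrt t$. The noise is therefore strong enough to separate players who would otherwise switch actions together, and too weak to undo a lead that keeps growing. The main difficulty comes from ties, where the noise is the only force and competes with the drift at every time scale.

**Our contributions.** For every finite weighted potential game and every strong coordination game, with positive rewards, arbitrary fixed parameters and arbitrary initial scores, we prove:

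- The weights almost surely concentrate on a product set of equilibria of the game perturbed by exploration.
- If exploration is below an explicit threshold, the weights converge to the set of exact Nash equilibria of the original game. The learning rates remain unrestricted.

We then describe the limit:

- The sets that occur with positive probability are exactly the *stable boxes* defined below. They do not depend on the learning rates or the initialization.
- The weights converge to a point exactly when the limit set is a strict equilibrium of the perturbed game. Otherwise they approach each of its pure profiles infinitely often.

The proof uses only a tail bound on the exponential choice rule, so it also covers other rules, which may differ between players.

## 2 PRELIMINARIES

There are $n$ players with disjoint finite action sets $A_i$, each of size at least two. Let $A=\prod_iA_i$ be the set of profiles and $m=\sum_i|A_i|$ the total number of actions. Payoffs $u_i:A\to[0,1]$ are extended multilinearly to mixed strategies. Let $\mathcal F_t$ be the history before round $t$.

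Player $i$ has a learning rate $\eta_i>0$, an exploration rate $\gamma_i\in(0,1)$, and a score $y_b(t)$ for each $b\in A_i$. The initial scores are arbitrary. EXP3 forms the weights and sampling probabilities

$$
p_b(t)=\frac{e^{y_b(t)}}{\sum_{s\in A_i}e^{y_s(t)}},\qquad \pi_b(t)=(1-\gamma_i)p_b(t)+\frac{\gamma_i}{|A_i|}. \tag{1}
$$

The players independently draw actions $a_i(t)$ from these probabilities. Player $i$ observes only a reward $r_i(t)\in[0,1]$ with $\mathbb E[r_i(t)\mid\mathcal F_t,a(t)]=u_i(a(t))$, and updates

$$
y_b(t+1)=y_b(t)+\eta_i\,\frac{r_i(t)\,\mathbf 1\{a_i(t)=b\}}{\pi_b(t)}. \tag{2}
$$

Auer et al. (2002) take $\eta_i=\gamma_i/|A_i|$. We write $p_t(a)=\prod_ip_{a_i}(t)$ and $p_t(S)=\sum_{a\in S}p_t(a)$.

**Assumption 1 (positive rewards).** For some $\rho>0$ and all $t$, $\ \mathbb P(\min_ir_i(t)\ge\rho\mid\mathcal F_t,a(t))\ge\rho$.

This holds for positive deterministic rewards and for independent Bernoulli rewards with positive means. It can always be enforced by using $(1+r_i)/2$ in place of $r_i$, which changes no preference.

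We may replace the first formula in (1) by any rule with the following property.

**Assumption 2 (choice rule).** Each player's weights form an $\mathcal F_t$-measurable probability vector. For some constant $\kappa$ and all $i$, $b\in A_i$ and $t$,

$$
p_b(t)\,\Big(\max_{s\in A_i}y_s(t)-y_b(t)\Big)^2\le\kappa .
$$

EXP3 satisfies this with $\kappa=1$. The assumption also holds for $\tfrac12$-Tsallis regularization, Euclidean projection of the scores onto the simplex, and greedy choice of a highest score.

Exploration changes the game that the weights respond to. Given $a\in A$, obtain $\tilde a$ by independently replacing each $a_j$, with probability $\gamma_j$, by a uniform action. The *trembled game* has payoffs $U_i(a)=\mathbb E\,u_i(a_i,\tilde a_{-i})$. Define

$$
\delta_b(a)=\eta_i\big(U_i(b,a_{-i})-U_i(a)\big),\qquad b\in A_i .
$$

**Assumption 3 (potential).** There is $\Psi:A\to\mathbb R$ such that $\delta_b(a)$ and $\Psi(b,a_{-i})-\Psi(a)$ have the same sign in $\{-,0,+\}$, for all $i$, $b\in A_i$ and $a\in A$.

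Let $\bar\gamma=\sum_i\gamma_i$, so that $|U_i-u_i|\le\bar\gamma$. Let $\mu$ be the smallest nonzero value of $|u_i(b,a_{-i})-u_i(a)|$, with $\mu=\infty$ if there is none.

**Lemma 1.** *Assumption 3 holds in each of the following cases.*

1. *The game is a weighted potential game: $u_i(b,a_{-i})-u_i(a)=w_i\big(\Phi(b,a_{-i})-\Phi(a)\big)$ for some $\Phi$ and $w_i>0$. This includes all congestion and common-payoff games.*
2. *The game is a strong coordination game up to additive constants: the players choose among the same $\ell$ labels, and $u_i(a)=c_i+v_i(a_i)\mathbf 1\{\text{all labels agree}\}$ with $v_i>0$.*
3. *The game has an ordinal potential, no unilateral deviation leaves the deviator's payoff unchanged, and $2\bar\gamma<\mu$.*

*Proof.* In case 1, take $\Psi(a)=\mathbb E\,\Phi(\tilde a)$. Then $\Psi(b,a_{-i})-\Psi(a)=(1-\gamma_i)\delta_b(a)/(\eta_iw_i)$.

In case 2, identify actions with their labels. We have

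$$
U_i(a)-c_i=v_i(a_i)\prod_{j\ne i}\Big(\frac{\gamma_j}{\ell}+(1-\gamma_j)\mathbf 1\{a_j=a_i\}\Big).
$$

Put $w_j=\log(1+\ell(1-\gamma_j)/\gamma_j)>0$ and

$$
\Psi(a)=\sum_iw_i\log v_i(a_i)+\sum_{i<j}w_iw_j\mathbf 1\{a_i=a_j\}.
$$

Then $\Psi(a)-w_i\log(U_i(a)-c_i)$ does not depend on $a_i$.

In case 3, unilateral differences of $U_i$ and $u_i$ differ by at most $2\bar\gamma<\mu$, so they have the same sign. ∎

A *box* is a nonempty product set $S=\prod_iS_i\subseteq A$. Actions in $\bigcup_iS_i$ are *inside*, and the others are *outside*.

**Definition 1.** A box $S$ is *flat* if $\delta_b(a)=0$ for every inside action $b$ and every $a\in S$. An outside action $b$ is

- *neutral* if $\delta_b(a)=0$ for all $a\in S$;
- *inferior* if $\delta_b(a)\le0$ for all $a\in S$, with strict inequality for some $a\in S$;
- *improving* if $\delta_b(a)>0$ for some $a\in S$.

A flat box is *stable* if all its outside actions are inferior.

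A singleton is always flat, and it is stable exactly when it is a strict equilibrium of the trembled game. Under Assumption 3, a box is flat exactly when $\Psi$ is constant on it. Hence adding one neutral action to a flat box gives another flat box with the same potential.

Finally, the *gap* of $b\in A_i$ relative to $S$ and the smallest outside gap are

$$
d_b^S(t)=\max_{s\in S_i}y_s(t)-y_b(t),\qquad g^S(t)=\min_{b\text{ outside}}d^S_b(t),
$$

with $g^A=\infty$. We omit $S$ when it is clear.

## 3 MAIN RESULT 1: THE WEIGHTS CONVERGE TO A SET OF EQUILIBRIA

We begin by showing that the bandit estimates are noisy in every direction that matters. Only differences between scores of the same player are relevant, so for $x\in\mathbb R^m$ we use the seminorm

$$
\|x\|_\circ=\max_i\max_{b,s\in A_i}(x_b-x_s).
$$

Write $x\equiv x'$ if $\|x-x'\|_\circ=0$. Let $H$ be the subspace of vectors whose entries sum to zero on each $A_i$, and let $\Pi$ be the orthogonal projection onto $H$. Then $\Pi x\equiv x$. On $H$, the Euclidean norm satisfies $\|x\|_\circ\le2\|x\|$ and $\|x\|\le\sqrt m\,\|x\|_\circ$.

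A profile $a$ is *reinforced* in a round if it is played and all rewards are at least $\rho$. For every $a$, this has conditional probability at least $q=\rho\prod_i(\gamma_i/|A_i|)$. It raises each $y_{a_i}$ by at least $h=\rho\min_i\eta_i$ and changes no other score.

**Lemma 2.** *Under Assumption 1,*

$$
y(t+1)\equiv y(t)+\sum_{a\in A}p_t(a)\delta(a)+\xi(t),
$$

*where the $\xi(t)\in H$ are uniformly bounded, $\mathbb E[\xi(t)\mid\mathcal F_t]=0$, and*

$$
\mathbb E[\langle\theta,\xi(t)\rangle^2\mid\mathcal F_t]\ge\sigma^2\|\theta\|^2\quad\text{for all }\theta\in H,\qquad \sigma^2=qh^2/m^3 .
$$

*Proof.* Let $I=y(t+1)-y(t)$ and $\xi(t)=\Pi(I-\mathbb E[I\mid\mathcal F_t])$. For $b\in A_i$ we have $0\le I_b\le\eta_i|A_i|/\gamma_i$ and

$$
\mathbb E[I_b\mid\mathcal F_t]=\eta_iu_i(b,\pi_{-i}(t))=\eta_i\sum_ap_t(a)U_i(b,a_{-i}).
$$

This gives everything except the variance bound.

Let $\theta\in H$ be a unit vector, and let $a^+_i$ maximize $\theta$ on $A_i$. All $\theta_{a_i^+}$ are nonnegative. Some entry of $\theta$ has absolute value at least $m^{-1/2}$, and its block sums to zero, so some $\theta_{a_i^+}$ is at least $m^{-3/2}$. Reinforcing $a^+$ therefore gives $\langle\theta,I\rangle\ge hm^{-3/2}$. Likewise, reinforcing a profile of minimizers gives $\langle\theta,I\rangle\le-hm^{-3/2}$. Each event has probability at least $q$. On one of them, $\langle\theta,I\rangle$ is at least $hm^{-3/2}$ away from its conditional mean. ∎

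**Theorem 1.** *Under Assumptions 1–3, for any learning rates, exploration rates and initial scores, there is almost surely a stable box $S$ such that $p_t(S)\to1$. Moreover,*

$$
g^S(t)\ge\frac{t}{(\log t)^C}\quad\text{for all sufficiently large }t, \tag{3}
$$

*where $C$ depends only on the game and on $\eta,\gamma,\rho,\kappa$.*

The proof is in Appendix A.

**Proof idea.** We show that, from any state, absorption in a stable box has probability bounded below. A zero–one law then finishes the proof. The bound must be uniform although the gaps can be arbitrarily large, and with ties we cannot hold the play at one profile for long at a bounded cost in probability.

We therefore let the play move freely inside a flat box. A neutral action with gap $d$ needs about $d^2$ rounds to matter, and an improving action needs at least about $d$. Inferior actions stay away, because the play spends enough time at the profiles that penalize them. At the first time scale on which an outside action matters, we steer the noise, at a bounded cost in probability. This either reaches a profile of higher potential or enlarges the box. Both can happen only a bounded number of times.

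**Implications of Theorem 1.** The theorem gives two guarantees in the original game.

**Corollary 1.** *Under Assumptions 1–3, almost surely, for every player $i$,*

$$
\limsup_{t\to\infty}\Big(\max_{b\in A_i}u_i(b,\pi_{-i}(t))-u_i(\pi(t))\Big)\le\gamma_i .
$$

*If $2\bar\gamma<\mu$, every product distribution on $S$ is a Nash equilibrium of the original game. In particular, the distance from $p(t)$ to the set of Nash equilibria tends to zero.*

*Proof.* Suppose the weights $p$ are supported on $S$. Since $u_i(b,\pi_{-i})=U_i(b,p_{-i})$, every action of $S_i$ is a best reply to $\pi_{-i}$, and exploration costs player $i$ at most $\gamma_i$. The first claim follows by continuity.

For $a\in S$ we have $\delta_b(a)\le0$, so $u_i(b,a_{-i})-u_i(a)\le2\bar\gamma<\mu$. This difference is therefore nonpositive. Thus every inside action is a best reply, in the original game, to every profile of the opponents' inside actions. ∎

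## 4 MAIN RESULT 2: THE LIMITS ARE EXACTLY THE STABLE BOXES

Our second theorem shows that the description in Theorem 1 cannot be narrowed.

**Theorem 2.** *Under the assumptions of Theorem 1:*

1. *Almost surely, the limit box satisfies $\limsup_tp_t(a)=1$ for every $a\in S$. Hence $p(t)$ converges to a point if and only if $S$ is a singleton.*
2. *From any initial scores, every stable box is the limit box with positive probability.*

This is also proved in Appendix A. If the trembled game has no unilateral ties, all flat boxes are singletons. The weights then converge almost surely to a pure equilibrium of that game, and each pure equilibrium is selected with positive probability.

Ties arise in simple congestion games. Let three players choose between two identical links, with reward $1-\text{load}/4$ and a common exploration rate. In the trembled game, a player is indifferent when the other two are split, and otherwise prefers the link they did not choose. There are six pure equilibria and none is strict. The stable boxes are those in which two players are fixed on different links and the third may use either. By Theorems 1 and 2, the weights of two players almost surely settle on opposite links, while those of the third switch forever.

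**Convergence rates.** For EXP3, (3) gives

$$
1-p_t(S)\le m\exp\!\big(-t/(\log t)^C\big)
$$

for all large $t$. When $S=\{a\}$, the exact exponent follows from Lemma 2 and the strong law for martingales with bounded increments:

$$
\lim_{t\to\infty}\frac1t\log p_b(t)=\delta_b(a)<0\qquad\text{for every outside action }b .
$$

## 5 DISCUSSION AND RELATED WORKS

The closest result for bandit feedback is that of Héliou et al. (2017). They compare exponential weights with the replicator dynamics, which requires vanishing learning rates, and prove almost sure convergence in generic potential games. For fixed exploration, Theorem 1 removes both the decay and the genericity, and Theorem 2 identifies the limits. They also treat vanishing exploration, which we do not. Other work obtains guarantees under bandit or semi-bandit feedback by designing or tuning an algorithm for the purpose (Marden, Young, Arslan and Shamma, 2009; Cui et al., 2022; Michou et al., 2026).

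The closest result for fixed learning rates is that of D'Andrea et al. (2024). Their players observe the payoff of every action against the realized play. Their convergence proof uses a supermartingale specific to strong coordination games. Under Assumption 1, our theorems give the bandit extension that they leave open, both for those games and for all weighted potential games. We make no claim about their feedback model, in which Lemma 2 can fail. Kleinberg et al. (2009) analyze multiplicative weights in congestion games at small learning rates. Palaiopanos et al. (2017) use exact expected payoffs, and prove convergence for the linear update and chaos for the exponential one.

The local stability of strict equilibria under noise is well understood (Mertikopoulos and Moustakas, 2010; Giannou et al., 2021). For continuous-time dynamics, Cauvin et al. (2025) characterize the stable and attracting faces by closure under better replies. Such local results do not show that an arbitrary trajectory reaches these sets. Our three-player example also shows that a limit box may admit payoff-neutral deviations at some of its profiles.

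Two ideas in the proof are borrowed. Proving absorption by exhibiting an improvement path of uniformly positive probability is the method of Young (1993), used for fictitious play with inertia by Marden, Arslan and Shamma (2009). Here there is no inertia or bounded memory, and the waiting times along the path are unbounded. Lemma 5 is a discrete version of the support theorem for diffusions (Stroock and Varadhan, 1972), which we prove with a standard barrier function from parabolic regularity theory.

Our rates hold after a random time, for which we give no useful bound. Exponential lower bounds are known for deterministic follow-the-regularized-leader dynamics in potential games (Anagnostides et al., 2026). We also leave open whether convergence persists without Assumption 1.

## 6 CONCLUSIONS

In potential games with positive rewards, EXP3 needs no learning-rate schedule to reach equilibrium. For every fixed choice of parameters, its weights concentrate almost surely on a stable box, and every stable box can occur. The noise of the bandit estimates is what makes this hold at learning rates for which the noiseless update can be chaotic.

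# Appendix

## A Proofs of Theorems 1 and 2

### A.1 Conventions

Constants depend only on the game, on $\eta,\gamma,\rho,\kappa$, and on a parameter $\Lambda$ where one is named. They never depend on the scores.

Lemma 2 holds conditionally on every history. We may therefore restart the clock at any stopping time. In each lemma below, "time 0" is such a time, probabilities are conditional on its past, and boxes, scales and target paths may depend on that past.

For a flat box $S$, Lemma 2 gives

$$
y(t)\equiv y(0)+W(t)+D(t)+Q(t), \tag{4}
$$

where

$$
W(t)=\sum_{t'<t}\xi(t'),\qquad D(t)=\sum_{t'<t}\sum_{a\in S}p_{t'}(a)\delta(a),\qquad Q(t)=\sum_{t'<t}\sum_{a\notin S}p_{t'}(a)\delta(a).
$$

The coordinate $D_b$ vanishes for inside and neutral actions, and is nonincreasing for inferior actions. It follows from (4) that

$$
\big|d_b(t)-d_b(0)+D_b(t)\big|\le\|W(t)\|_\circ+\|Q(t)\|_\circ . \tag{5}
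$$

Fix a constant $M\ge1$ that bounds $\|\xi(t)\|$ and every score increment. Scores never decrease, so each gap changes by at most $M$ per round. By Assumption 2, we can enlarge $M$ so that, for every flat box, $g(t)>0$ implies

$$
1-p_t(S)\le\frac{M}{g(t)^2},\qquad \|Q(t+1)-Q(t)\|_\circ\le\frac{M}{g(t)^2}. \tag{6}
$$

Let $\Delta\in(0,1]$ be a lower bound on all nonzero $|\delta_b(a)|$, and put $R=\max\{M,2\sqrt{M/\Delta}\}$. A profile is *live* if each of its actions has a score within $R$ of its player's highest score. We write $e_b\in\mathbb R^m$ for the indicator of an action, and $e_a=\sum_ie_{a_i}$ for a profile.

The next two definitions use a constant $K\ge3$, fixed in Lemma 3. Their scales $L$ and $N$ are positive integers.

A flat box is *isolated at scale $L$* if its inside gaps are at most $L$, its outside gaps are at least $KL$, and its improving actions have gaps at least $KL^2$.

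A flat box is *critical at scale $N$* if both of the following hold:

- Its inside gaps are at most $KN$, its outside gaps are at least $N$, and its improving actions have gaps at least $N^2$.
- Some neutral action has gap at most $2KN$, or some improving action has gap at most $2KN^2$.

For a stable box $S$, let $\mathcal E_S$ be the event that (3) holds and $\limsup_tp_t(a)=1$ for all $a\in S$. By (6), $p_t(S)\to1$ on this event.

### A.2 Proof of the theorems

We use two lemmas, proved in Appendices C and D.

**Lemma 3.** *There are constants $K\ge3$, $C$ and $L_1$ with the following property. Suppose $S$ is isolated at scale $L\ge L_1$ at time 0. If $S$ is stable, then $\mathcal E_S$ has probability at least $1/2$. Otherwise there is $N\ge L$, determined at time 0, such that $S$ is critical at scale $N$ at time $N^2$ with probability at least $1/2$.*

**Lemma 4.** *For this $K$, there are constants $c>0$ and $L_2$ with the following property. Suppose $S$ is critical at scale $N\ge L_2$ at time 0. With probability at least $c$, at some later time either a profile of potential greater than $\Psi(S)$ is live, or a flat box $S'\supsetneq S$ is isolated at scale $N$.*

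Fix an integer $L_0\ge\max\{L_1,L_2,M\}$, and let $\mathcal E$ be the union of the events $\mathcal E_S$ over all stable boxes.

If $a$ is live, reinforcing it for $\lceil(R+KL_0^2)/h\rceil$ consecutive rounds makes $\{a\}$ isolated at scale $L_0$. This has probability at least a constant $c_0>0$.

Now suppose that $S$ is isolated at a scale of at least $L_0$. If $S$ is stable, then $\mathcal E$ has conditional probability at least $1/2$. Otherwise, apply Lemma 3, Lemma 4 and, if needed, the preceding paragraph. With probability at least $cc_0/2$, we reach a box $S'$ that is isolated at a scale of at least $L_0$ and satisfies

$$
(\Psi(S'),|S'|)>(\Psi(S),|S|)
$$

in lexicographic order. There are fewer than $2^m$ boxes, so fewer than $2^m$ such steps can occur in succession.

At any time, a profile of highest-scoring actions is live. Therefore

$$
\mathbb P(\mathcal E\mid\mathcal F_t)\ge\frac{c_0}{2}\Big(\frac{cc_0}{2}\Big)^{2^m}\qquad\text{for all }t .
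$$

By Lévy's zero–one law, the left side converges almost surely to $\mathbf 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=1$. This proves Theorem 1 and part 1 of Theorem 2.

For part 2, fix a stable box $S$. In each round, reinforce a profile of lowest-scoring inside actions. Each player's lowest inside score then rises by at least $h$ every $m$ rounds, and the outside scores stay fixed. Once the lowest inside score exceeds that player's initial maximum, every inside action has been raised. It was lowest just before its last raise, so it is now at most $M$ above the lowest. Thus $S$ becomes isolated at scale $L_0$ within a number of rounds bounded in terms of the initial scores. This has positive probability, and Lemma 3 gives $\mathbb P(\mathcal E_S)>0$. ∎

## B Two properties of the noise

**Lemma 5.** *For every $\Lambda\ge1$ there are $c,r_0>0$ such that the following holds. If $r\ge r_0$, $F(0)=0$ and $\|F(t+1)-F(t)\|_\circ\le\Lambda/r$ for all $t$, then*

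$$
\mathbb P\big(\|W(t)-F(t)\|_\circ\le r\ \text{ for all }t\le\Lambda r^2\big)\ge c .
$$

*Proof.* Replace $F$ by $\Pi F$, and set $X(t)=2(W(t)-F(t))/r$. It suffices to keep $\|X(t)\|<1$.

On $H$, let $z(x)=\max\{1-\|x\|^2,0\}$ and $\phi=z^3$. Then

$$
\nabla\phi=-6z^2x,\qquad \nabla^2\phi=24z\,xx^\top-6z^2I,
$$

and the Hessian is globally Lipschitz. The increment of $X$ is $2\xi(t)/r$ plus a predictable term of norm at most $2\sqrt m\Lambda/r^2$. When $\|X(t)\|<1$, Taylor's formula and Lemma 2 give

$$
\mathbb E[\phi(X(t+1))\mid\mathcal F_t]-\phi(X(t))\ge\frac{48\sigma^2z(1-z)-Bz^2}{r^2}-\frac{B'}{r^3}.
$$

Here $z=z(X(t))$, $B=12M^2+12\sqrt m\Lambda$, and $B'$ is a constant. The first numerator is nonnegative for $z\le z_0=\min\{1/2,24\sigma^2/B\}$. It is therefore always at least $-\lambda z^3$, where $\lambda=B/z_0$.

Let $v_t=\mathbb E\big[\phi(X(t))\,\mathbf 1\{\max_{t'\le t}\|X(t')\|<1\}\big]$. Since $\phi$ vanishes outside the open unit ball,

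$$
v_0=1,\qquad v_{t+1}\ge(1-\lambda/r^2)v_t-B'/r^3 .
$$

For large $r$ and $t\le\Lambda r^2$, this yields $v_t\ge e^{-2\lambda\Lambda}-B'\Lambda/r\ge\frac12e^{-2\lambda\Lambda}$. The claim follows because $\phi\le1$. ∎

We will also use Doob's maximal inequality, in the form

$$
\mathbb P\Big(\max_{t\le T}\|W(t)\|_\circ\ge x\Big)\le\frac{4M^2T}{x^2}. \tag{7}
$$

For an integer $L$, put $t_j=4^jL^2$. Call $j\ge0$ *good for the profile $a$* if

$$
W_{a_i}(t)-W_b(t)\ge3\cdot2^jL\quad\text{for all }i,\ b\in A_i\setminus\{a_i\},\ t\in[2t_j,4t_j].
$$

**Lemma 6.** *Let $K_0=16M$. There are constants $\beta>0$ and $k_0\ge1$ such that, for all large $L$, the following hold together with probability at least $3/4$.*

1. *$\|W(t)\|_\circ\le K_0k2^kL$ for all $k\ge1$ and $t\le t_{k+1}$.*
2. *For all $k\ge k_0$ and $a\in A$, some $j\in[k-\beta\log k,\,k)$ is good for $a$.*

*Proof.* By (7), item 1 fails with probability at most $\sum_k16M^2/(K_0k)^2<1/8$.

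Fix $a$, and let $Z_k=\|W(t_k)\|^2/t_k$. Orthogonality of martingale increments gives

$$
\mathbb EZ_k\le M^2,\qquad \mathbb E[Z_{k+1}\mid\mathcal F_{t_k}]\le Z_k/4+M^2 .
$$

Suppose $Z_k\le4M^2$. Apply Lemma 5 from time $t_k$, with $r=2^kL$ and $\Lambda=4M+4$. Use the path that moves linearly from $W(t_k)$ to $4re_a$ in $t_k$ rounds and then stays there. This shows that $k$ is good for $a$ with conditional probability at least a constant $c_1\in(0,1]$.

Put $\nu=c_1/(2M^2)$. We claim that

$$
\mathbb E\big[(1+\nu Z_{k+1})\mathbf 1\{k\text{ is not good}\}\mid\mathcal F_{t_k}\big]\le(1-c_1/3)(1+\nu Z_k).
$$

If $Z_k\le4M^2$, the left side is at most $1-c_1/2+\nu Z_k/4$, which suffices. Otherwise $\nu Z_k>2c_1$, and the left side is at most

$$
1+\frac{\nu Z_k}{2}\le\frac{1+c_1}{1+2c_1}(1+\nu Z_k),
$$

which also suffices.

By iteration, any $l$ given consecutive indices all fail to be good with probability at most $2(1-c_1/3)^l$. Choose $\beta$ so that this is $O(k^{-2})$ for $l=\lfloor\beta\log k\rfloor$. Then choose $k_0$ so that $\beta\log k\le k/2$ for $k\ge k_0$, and so that the union bound over $a\in A$ and $k\ge k_0$ is at most $1/8$. ∎

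## C Proof of Lemma 3

Choose an integer $k_1\ge k_0$ such that

$$
\tfrac12\Delta\,2^kk^{-2\beta}\ge K_0k+2\qquad\text{for all }k\ge k_1. \tag{8}
$$

Set $K=(K_0k_1+2)2^{k_1}$ and $C=2\beta+1$. Then $K\ge2K_0+4\ge2M$. Throughout, $L\ge L_1$ is large.

Let $N$ be the largest integer such that, at time 0, all neutral gaps are at least $KN$ and all improving gaps are at least $KN^2$. Then $N\ge L$, and $N=\infty$ exactly when $S$ is stable.

We work on the event of Lemma 6. If $N<\infty$, we also require $\|W(t)\|_\circ\le K_0N$ for all $t\le N^2$. By (7), the combined event has probability at least $1/2$.

Let $\tau$ be the first time at which $g(t)<\max\{L,\sqrt t\}$. For $t\le\tau$, (6) gives

$$
\|Q(t)\|_\circ\le\sum_{t'<t}\frac{M}{\max\{L^2,t'\}}\le M\big(2+\log^+(t/L^2)\big).
$$

For large $L$, it follows that for $t\le\tau$,

$$
\|Q(t)\|_\circ\le2^kL\ \text{ if }t\le t_{k+1},\qquad \|Q(t)\|_\circ\le N\ \text{ if }t\le N^2. \tag{9}
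$$

We show that every finite $t\le\min\{\tau,N^2\}$ satisfies $g(t)\ge\max\{L,\sqrt t\}$, so that $t\ne\tau$.

*Improving actions.* Their gaps are at least $(K-M)N^2\ge N^2$.

*Neutral actions.* By (5) and (9), their gaps are at least $(K-K_0-1)N\ge N$.

*Inferior actions.* Let $b$ be inferior, and choose $a\in S$ with $\delta_b(a)\le-\Delta$. If $t\le t_{k_1}$, then (5) and (9) give

$$
d_b(t)\ge KL-(K_0k_1+1)2^{k_1}L=2^{k_1}L\ge\max\{L,\sqrt t\}.
$$

Otherwise $t_k<t\le t_{k+1}$ for some $k\ge k_1$. Take $j\in[k-\beta\log k,k)$ that is good for $a$. Every $t'\in[2t_j,4t_j)$ is smaller than $t$. For such $t'$ and $s\in S_i\setminus\{a_i\}$, (4) and (9) give

$$
y_{a_i}(t')-y_s(t')\ge-L+3\cdot2^jL-2^jL\ge2^jL .
$$

Since $t'<\tau$, the outside gaps are also at least $\sqrt{t'}\ge2^jL$. Applying (6) to the box $\{a\}$ yields

$$
p_{t'}(a)\ge1-\frac{M}{4^jL^2}\ge\frac12. \tag{10}
$$

There are $2t_j$ such rounds, and no term of $D_b$ is positive. Hence $-D_b(t)\ge\Delta t_j\ge\Delta t_kk^{-2\beta}$. By (5), (8) and (9),

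$$
d_b(t)\ge\Delta t_kk^{-2\beta}-(K_0k+1)2^kL\ge\tfrac12\Delta t_kk^{-2\beta}\ge2^{k+1}L\ge\sqrt t. \tag{11}
$$

This completes the three cases.

If $S$ is stable, we conclude that $\tau=\infty$. By (11), $g(t)\ge\frac18\Delta t(\log t)^{-2\beta}$ for large $t$. This implies (3) in the original clock. The derivation of (10) applies to every $a\in S$ and to arbitrarily large $j$, so $\limsup_tp_t(a)=1$. Thus $\mathcal E_S$ holds.

If $S$ is not stable, then $\tau>N^2$. At time $N^2$, the outside gaps are at least $N$ and the improving gaps are at least $N^2$. By (5), the inside gaps are at most $L+(K_0+1)N\le KN$. By the maximality of $N$, either some neutral gap is at most

$$
K(N+1)+(K_0+1)N\le2KN,
$$

or some improving gap is at most $K(N+1)^2+MN^2\le2KN^2$. So $S$ is critical at scale $N$. ∎

## D Proof of Lemma 4

In this appendix, "with constant probability" means with probability bounded below independently of $N$ and of the state, for all sufficiently large $N$. In Lemmas 7 and 8, $N$ need not be an integer. Put $T=\lfloor N^2/(2M)\rfloor$. Within $T$ rounds, every gap changes by at most $N^2/2$.

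### D.1 Steering the scores

**Lemma 7.** *Fix $\Lambda\ge1$, and let $S$ be flat. Let $\tau$ be the first time at which $g(t)\le2\sqrt N$.*

1. *If $\|x\|_\circ\le\Lambda N$, then with constant probability*

$$
\big\|y(t)-y(0)-D(t)-\tfrac tTx\big\|_\circ\le N/4\qquad\text{for all }t\le\min\{T,\tau\}. \tag{12}
$$

2. *Suppose that at time 0 the outside gaps are at least $N$ and the improving gaps are at least $N^2$. If $x\ge0$ vanishes on outside actions, then (12) implies $\tau>T$.*
3. *Suppose also that the inside gaps are at most $\Lambda N$, and let $a\in S$. With constant probability, at time $T$ each $a_i$ leads all other actions of player $i$ by at least $N$, and no neutral gap has increased by more than $(\Lambda+3)N$.*

*Proof.* For part 1, apply Lemma 5 with $r=N/8$ and $F(t)=\min\{t/T,1\}\,x$. For $t\le\min\{T,\tau\}$, (6) gives $\|Q(t)\|_\circ\le MT/(4N)\le N/8$. Now use (4).

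For part 2, let $t\le\min\{T,\tau\}$. Neutral and inferior actions have $D_b\le0$, so by (12) their gaps are at least $3N/4$. Improving gaps are at least $N^2/2$. Both exceed $2\sqrt N$, so $t\ne\tau$.

For part 3, use parts 1 and 2 with $x=(\Lambda+2)Ne_a$ and with $\Lambda+2$ in place of $\Lambda$. At time $T$, the lead of $a_i$ over any other inside, neutral or inferior action is at least

$$
-\Lambda N+(\Lambda+2)N-N/4\ge N .
$$

In particular, $a_i$ has the highest score in $S_i$, so its lead over an improving action is at least $N^2/2\ge N$. The bound on neutral gaps follows from (12) and $D_b=0$. ∎

### D.2 Raising the potential

**Lemma 8.** *Fix $\Lambda\ge1$. Suppose that at time 0 a flat box $S$ has inside gaps at most $\Lambda N$, outside gaps at least $N$, and smallest improving gap in $[N^2,\Lambda N^2]$. With constant probability, a profile of potential greater than $\Psi(S)$ later becomes live.*

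*Proof.* Let $b^*$ be an improving action of smallest gap, and choose $a\in S$ with $\delta_{b^*}(a)>0$. Apply Lemma 7(3), restart the clock, and work with the box $\{a\}$ from now on. All outside gaps are at least $N$, and $d_{b^*}(0)\le2\Lambda N^2$. Every improving action $b$ now has $\delta_b(a)\ge\Delta$.

Put

$$
\varepsilon=\frac{\Delta}{30M},\qquad T_1=\Big\lceil\frac{6\Lambda N^2}{\Delta}\Big\rceil,\qquad T_2=\Big\lceil\frac N{4M}\Big\rceil .
$$

By Lemma 5 with $F=0$, with constant probability $\|W(t)\|_\circ\le\varepsilon N$ for all $t\le T_1+T_2$. We work on this event.

While $g>R$, (6) shows that $p_t(a)\ge3/4$ and that the increments of $Q$ have seminorm at most $\Delta/4$. So if $t\le t'\le T_1+T_2$ and $g>R$ on $[t,t')$, every improving action $b$ satisfies

$$
d_b(t')\le d_b(t)-\tfrac12\Delta(t'-t)+2\varepsilon N. \tag{13}
$$

Let $\tau_1$ and $\tau_2$ be the first times at which $g\le\varepsilon N$ and $g\le R$, respectively. For large $N$ we have $\tau_1\le\tau_2$. If $\tau_1>T_1$, then (13) would give $d_{b^*}(T_1)<0$. Hence $\tau_1\le T_1$.

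By (6), $\|Q(\tau_1)\|_\circ\le MT_1/(\varepsilon N)^2\le\varepsilon N$ for large $N$. By (5), all neutral and inferior gaps at time $\tau_1$ are at least $N-2\varepsilon N\ge0.9N$. So some improving action has gap at most $\varepsilon N$ at that time. Since $\Delta T_2/2>3\varepsilon N$, applying (13) to this action shows that $\tau_2\le\tau_1+T_2$.

At time $\tau_2$, neutral and inferior gaps are still at least $0.9N-MT_2>R$. Therefore some improving action $b$, say of player $j$, has gap at most $R$. All outside gaps exceed $R-M\ge0$, so the actions of $a$ still have the highest scores. The profile $(b,a_{-j})$ is thus live. By Assumption 3, its potential exceeds $\Psi(a)=\Psi(S)$. ∎

### D.3 The three cases

Let $S$ be critical at scale $N$.

**Case 1: some improving action has gap at most $2KN^2$.** Apply Lemma 8 with $\Lambda=2K$.

In the remaining cases, all improving gaps of $S$ exceed $2KN^2$, and some neutral action $b\in A_i$ has gap in $[N,2KN]$. Let $S'$ be the flat box obtained by adding $b$ to $S_i$. At time 0, gaps relative to $S$ and to $S'$ agree.

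**Case 2: all actions that are improving for $S'$ have gaps greater than $2KN^2$.** Apply parts 1 and 2 of Lemma 7 to $S'$. Take $x_s=d_s(0)+KN\le3KN$ on its inside actions and $x=0$ elsewhere. Then $y(0)+x$ is constant on each $S'_j$. At time $T$, by (12):

- the inside gaps are at most $N/4$;
- the neutral and inferior gaps are at least $N+KN-N/4\ge KN$;
- the improving gaps are at least $2KN^2-N^2/2\ge KN^2$.

So $S'$ is isolated at scale $N$.

**Case 3: some action $b^*$ that is improving for $S'$ has gap at most $2KN^2$.** This action is not improving for $S$. Hence $\delta_{b^*}(a')>0$ for some $a'=(b,a_{-i})$ with $a\in S$. Its gap may be as small as $N$, so we pass to a smaller box and choose a new scale.

First apply Lemma 7(3) to $S$ and $a$, with $\Lambda=K$, and restart the clock. Relative to $\{a\}$, all outside gaps are at least $N$, and $d_b(0)\le2KN+(K+3)N\le4KN$.

Next apply Lemma 7(1) to $\{a\}$, with $x=(d_b(0)+N)e_b$. An action that is improving for $\{a\}$ is also improving for $S$, so its gap stays above $2KN^2-N^2$. By (12), every other outside action except $b$ keeps a gap of at least $3N/4$ up to time $\min\{T,\tau\}$. The action $b$ is neutral for $\{a\}$, so $\tau>T$ would give $d_b(T)\le-3N/4$, a contradiction. Hence $\tau\le T$, and at time $\tau$:

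- $0<2\sqrt N-M<d_b\le2\sqrt N$;
- all other outside gaps are at least $3N/4$;
- $d_{b^*}\le2KN^2+N^2\le3KN^2$.

Finally, consider the flat box $S''=\{a,a'\}\subseteq S'$. At time $\tau$, its gaps agree with those of $\{a\}$. The action $b^*$ is improving for $S''$, so the smallest improving gap $G$ of $S''$ lies in $[3N/4,\,3KN^2]$. Set $N''=\sqrt{G/(6K)}$. Then

$$
\sqrt{N/(8K)}\le N''\le3N/4 .
$$

The inside gaps of $S''$ are at most $2\sqrt N\le6KN''$, its outside gaps are at least $N''$, and its smallest improving gap is $6K(N'')^2$. Since $N''$ is large when $N$ is, Lemma 8 applies at scale $N''$ with $\Lambda=6K$. It gives a live profile of potential greater than $\Psi(S'')=\Psi(S)$.

Each case consists of at most three successive steps, each of constant conditional probability. This proves Lemma 4. ∎

## References

I. Anagnostides, I. Panageas, N. Patris and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

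P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

P.-L. Cauvin, D. Legacci and P. Mertikopoulos. The impact of uncertainty on regularized learning in games. *ICML*, 2025.

Q. Cui, Z. Xiong, M. Fazel and S. S. Du. Learning in congestion games with bandit feedback. *NeurIPS*, 2022.

M. D'Andrea, F. Gensbittel and J. Renault. Games played by exponential weights algorithms. arXiv:2407.06676, 2024.

A. Giannou, E. V. Vlatakis-Gkaragkounis and P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. *COLT*, 2021.

A. Héliou, J. Cohen and P. Mertikopoulos. Learning with bandit feedback in potential games. *NeurIPS*, 2017.

R. Kleinberg, G. Piliouras and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

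J. R. Marden, G. Arslan and J. S. Shamma. Joint strategy fictitious play with inertia for potential games. *IEEE Transactions on Automatic Control*, 54(2), 2009.

J. R. Marden, H. P. Young, G. Arslan and J. S. Shamma. Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM Journal on Control and Optimization*, 48(1), 2009.

P. Mertikopoulos and A. L. Moustakas. The emergence of rational behavior in the presence of stochastic perturbations. *Annals of Applied Probability*, 20(4), 2010.

K. Michou, M. Kontalexi and D. Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861, 2026.

D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1), 1996.

G. Palaiopanos, I. Panageas and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*, 2017.

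D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.

H. P. Young. The evolution of conventions. *Econometrica*, 61(1), 1993.
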